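# Multi-Agent Routing under Crossing Costs and Travel Times Is Polynomial for Any Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In Crossing Cost Multi-Agent Routing (CC-MAR), introduced by Hanaka, Melissinos and Ono, $k$ agents choose paths in a mixed graph and pay whenever two of them use an edge in opposite directions. Travel itself is free, so every cycle can be contracted. We study the model in which agents also pay for the lengths of their paths, under a common nonnegative length function. A crossing must then be weighed against the detour that avoids it.

We give a deterministic algorithm that minimizes total length plus crossing cost in polynomial time for every fixed $k$. With infinite crossing costs, it solves the min-sum orientation and ideal orientation problems, which go back to Hassin and Megiddo (1989). To our knowledge, both were open for every fixed $k\ge3$, even on undirected graphs. When crossings are forbidden and $k$ is fixed, we also minimize a positively weighted sum of the path lengths in polynomial time, decide individual deadlines in pseudo-polynomial time, and give an FPTAS for the maximum path length. We complement these algorithms with two hardness results. The problem is W[1]-hard in $k$ on undirected graphs, and it is NP-hard for two agents on mixed graphs if each agent has its own length function.

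## 1 Introduction

Robots in narrow aisles and vehicles on single-track roads can follow one another at little cost, but they delay each other when they meet head-on. Hanaka, Melissinos and Ono [12] formalized this as **Crossing Cost Multi-Agent Routing (CC-MAR)**. Each of $k$ agents chooses a path between its terminals in a mixed graph. An edge of weight $w$ used by $x$ agents in one direction and $y$ in the other costs $wxy$. Among other results, they compute an optimal solution in time $|V|^{O(k^2)}$.

The model does not charge for travel. Agents can therefore go around any cycle in a common direction, however long it is, and the cycle can be contracted. The algorithms of [12] start from this contraction. On undirected graphs it leaves a forest and solves the problem outright. A planner, however, must decide whether avoiding a crossing is worth the detour. We therefore add the path lengths to the objective.

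The resulting model contains an old question. If crossings are forbidden, the task is to orient the edges so that the sum of the $k$ terminal distances is as small as possible. This is the *min-sum orientation* problem. The *ideal orientation* problem asks whether all $k$ distances can be preserved. Both go back to Hassin and Megiddo [13], and their complexity for a fixed number of pairs has been a long-standing question [10, 16].

| Objective | Crossing weights | Result on mixed graphs |
|---|---|---|
| Total length plus crossing cost | arbitrary | time $\lvert I\rvert^{k^{O(1)}}$ |
| Min-sum and ideal orientation | infinite | time $\lvert I\rvert^{k^{O(1)}}$ |
| Positively weighted sum of lengths | infinite | time $\lvert I\rvert^{2^{O(k)}}$ |
| Individual deadlines, each at most $L$ | infinite | time $\lvert I\rvert^{2^{O(k)}}(L+1)^{O(k)}$ |
| Maximum length | infinite | FPTAS for fixed $k$ |

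*Table 1. Our algorithms. Here $|I|$ is the bit size of the input, and all agents share one nonnegative length function.*

### 1.1 Our contribution

Table 1 lists our algorithms, which are all deterministic. Section 5 shows that the exponent must grow with $k$ unless FPT = W[1], and that a common length function is necessary unless P = NP.

The starting point is game-theoretic. An optimal profile is a Nash equilibrium, so each of its paths is shortest for the *perceived* lengths, which include the cost of oncoming traffic. Balls in the perceived distance would give a good recursive decomposition of the solution. However, this distance depends on the unknown solution, and it can exceed the distance in the input graph by any factor. We overcome this in three steps.

1. **Approximation.** Suppose an unknown function on the vertices violates the known link lengths by a small total amount. We show that it can be approximated, near a few short unknown paths, by a function with a short description.
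2. **Confinement.** Every part of the solution of small perceived diameter lies in a region that has a short description and that each agent visits only within a short stretch of its path. In such regions, perceived distances satisfy the hypothesis of the first step.
3. **Decomposition.** We cut the solution recursively by approximate balls and keep new cuts away from old ones. Every part then has a description and a boundary whose sizes depend only on $k$, whatever the depth of the recursion.

A dynamic program over all short descriptions then finds the optimum.

### 1.2 Related work

**Multi-agent routing.** Penalties for opposing traffic are combined with travel costs in heuristics for lifelong path finding [8], and edge directions are optimized heuristically in [17]. Asking only for a crossing-free solution is the Steiner Orientation problem. It is NP-complete [2] and solvable in time $|V|^{O(k)}$ [9], again after contracting cycles. Our confinement step is a quantitative version of that contraction. When all lengths are zero, the algorithms of [9, 12] have smaller exponents than ours.

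**Orientations with short paths.** Ideal orientation of undirected graphs is polynomial for $k=2$ and NP-complete when $k$ is part of the input [13]. Wang [16] solved special cases in planar graphs. For min-sum orientation of undirected graphs with $k=2$, Fenner, Lachish and Popa [10] gave a PTAS and a reduction to min-sum edge-disjoint paths, a problem later solved in [5, 18]. Ito et al. [14] showed that min-max orientation is NP-hard for two pairs on cacti, and gave an FPTAS on cacti for fixed $k$. Our FPTAS applies to all mixed graphs.

**Disjoint paths.** Two recent advances are closest in technique. Directed disjoint shortest paths is polynomial for fixed $k$ [1, 7, 15]. There the paths are shortest for a distance known in advance. Min-sum disjoint paths is polynomial for fixed $k$ in undirected graphs [18], while its directed version is NP-hard for $k=2$ [11].

We use ideas from both lines. Inequality (1) and the averaging over thresholds appear in Lochet, Ramanujan and Saurabh [15]. Our dynamic program keeps one best partial solution per region and flow balance, as does that of Zhao and Xiao [18]. Cutting by in-balls and out-balls is familiar from directed low-diameter decompositions [4].

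## 2 Preliminaries

**Notation and problem setting.** Let $G=(V,E,A)$ be a mixed graph with $n$ vertices. Edges and arcs are both called *links*, and parallel links are allowed. A *step* is a link together with a direction in which it may be traversed. Thus an arc has one step, and an edge $e$ has two steps $\overrightarrow e$ and $\overleftarrow e$, each the *reverse* of the other. Paths are simple. Every link has a length $\ell$, and $d_U(u,v)$ is the distance from $u$ to $v$ in $G[U]$.

A *move* is a pair $(i,f)$ of an agent and a step. A vertex set *cuts* a move if it contains exactly one of its ends. For a set $Q$ of moves, let $\ell_i(Q)$ be the total length of the moves of agent $i$, and let $x_f$ be the number of moves with step $f$. With the convention $\infty\cdot0=0$, put
$$\mathrm{cost}(Q)=\sum_{i=1}^k\ell_i(Q)+\sum_{e\in E}w_e\,x_{\overrightarrow e}\,x_{\overleftarrow e}.$$

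> **CC-MAR with Travel Times**
>
> **Input:** A mixed graph $G$, link lengths in $\mathbb Z_{\ge0}$, edge weights $w_e\in\mathbb Z_{\ge0}\cup\{\infty\}$, and pairs $(s_i,t_i)$ for $i\in[k]$.
>
> **Profile:** A tuple $\mathcal P=(P_1,\dots,P_k)$ of $s_i$–$t_i$ paths, identified with its set of moves.
>
> **Goal:** Minimize $\mathrm{cost}(\mathcal P)$, or report that no profile has finite cost.

Numbers are given in binary, and we assume $k\ge2$. A profile is *crossing-free* if it uses no edge in both directions. Such a profile extends to an orientation of $E$. Conversely, shortest paths in an orientation form a crossing-free profile. The case $w\equiv\infty$ is therefore min-sum orientation.

For $w\equiv\infty$ we consider two variants. With *priorities* $\alpha_i\in\mathbb Z_{>0}$, the term $\ell_i(Q)$ in the cost is multiplied by $\alpha_i$. With *deadlines* $L_i\in\mathbb Z_{\ge0}$, we require $\ell(P_i)\le L_i$ for all $i$.

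**Observation 1 (Input simplification).** *We may assume that all lengths are positive and that there is an arc from every vertex to every other vertex.*

*Proof.* Let $m=n\sum_i\alpha_i$, where $\alpha_i=1$ if there are no priorities. Replace $\ell$ by $m\ell+1$, $w$ by $mw$, and $L_i$ by $mL_i+m-1$. Paths have fewer than $n$ links, so strict cost comparisons and deadline feasibility are preserved. Now add all arcs, with a length exceeding every deadline and every finite profile cost. They are used only if the original instance has no solution. ∎

From now on, $|I|$ is the size of the simplified instance.

**Strong orientations.** Call a mixed graph *robust* if every vertex can reach every other vertex and no edge is a bridge of the underlying multigraph. The union of two robust subgraphs with a common vertex is robust. We use the following classical result.

**Theorem 2 (Boesch and Tindell [6]).** *The edges of a robust mixed multigraph can be oriented so that the resulting digraph is strongly connected.*

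## 3 The Structure of Optimal Profiles

Throughout this section we fix a profile $\mathcal P$ of one of two kinds.

- **(A)** There are no priorities or deadlines, and $\mathcal P$ has minimum cost. We put $\kappa=k$.
- **(B)** We have $w\equiv\infty$, and $\mathcal P$ is crossing-free and Pareto optimal: no crossing-free profile shortens one path without lengthening another. We put $\kappa=2^k$.

All constants hidden in $O(\cdot)$ are absolute.

### 3.1 Perceived lengths

Let $x$ be the load vector of $\mathcal P$. For a step $f$ of an edge $e$, with reverse $\bar f$, put $\ell^*(f)=\ell(f)+w_ex_{\bar f}$. On arcs put $\ell^*=\ell$. Let $d^*$ be the resulting distance. *Diameters* always refer to the metric
$$\rho(u,v)=\max\{d^*(u,v),d^*(v,u)\}.$$
By Observation 1, $1\le\rho(u,v)\le2^{|I|}$ for $u\ne v$. A *scale* is a number $2^j$ with $j\in\{0,\dots,|I|+1\}$.

**Observation 3.** *Each $P_i$ is a shortest path for $\ell^*$.*

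*Proof.* In case (A), removing $P_i$ lowers the cost by exactly $\ell^*(P_i)$. Inserting another path $P'$ then raises it by at most $\ell^*(P')$. In case (B), a path of finite perceived length crosses no path of $\mathcal P$, so a shorter one would contradict Pareto optimality. ∎

For $U\subseteq V$, the *window* $P_i\langle U\rangle$ is the subpath of $P_i$ from its first to its last vertex in $U$. It is empty if $P_i$ misses $U$. Put $\mathrm{span}_i(U)=\ell^*(P_i\langle U\rangle)$. By Observation 3, a set of diameter at most $\sigma$ has all spans at most $\sigma$.

### 3.2 Regions with short descriptions

We first define a computable set that approximates the set of vertices on short cycles through a given vertex. Form $G^+$ from $G$ by adding, for each edge $e$ of finite weight, two opposite *toll arcs* parallel to $e$, each of length $\ell(e)+w_e$. A *tour* is a closed walk in $G^+$ that traverses no edge in both directions.

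**Lemma 4.** *Given $a\in U\subseteq V$ and $\theta\ge0$, one can compute in polynomial time a set $\mathrm{Cyc}(U,a,\theta)\subseteq U$ with the following properties.*

1. *It contains the vertices of every tour in $G^+[U]$ through $a$ of length at most $\theta$.*
2. *Each of its vertices lies, together with $a$, in a robust subgraph of $G^+[U]$ of total length at most $3\theta$.*

*Proof.* Work in $G^+[U]$. For a vertex $v$, take a shortest $a$–$v$ path $W=v_0\dots v_r$ and a shortest $v$–$a$ path $W'$. A *jump* is a path from some $v_i$ to some other $v_j$ that uses no undirected edge of $W$. It *covers* the links of $W$ between $v_i$ and $v_j$.

Include $v$ if $W$ and $W'$ exist, each has length at most $\theta$, and the links of $W$ can be covered by jumps of total length at most $\theta$. The last condition is a weighted interval cover problem, so it can be tested in polynomial time.

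For property 1, let a tour of length at most $\theta$ visit $a$ and $v$. Then $W$ and $W'$ are short enough. Split the tour at every visit to $V(W)$. Each piece is a single edge of $W$ or avoids all edges of $W$. For each $i\in[r]$, some piece goes from $\{v_0,\dots,v_{i-1}\}$ to $\{v_i,\dots,v_r\}$, and another goes back. They cannot both be traversals of an edge $v_{i-1}v_i$ of $W$. So the pieces avoiding the edges of $W$ supply the required cover.

For property 2, take the union of $W$, $W'$ and the jumps. It is strongly connected. An edge of $W$ is not a bridge, because a jump covers it. Any other edge lies on a path with both ends on $W$, so it is not a bridge either. ∎

The *excess* of a function $\phi:U\to\mathbb R$ is
$$\mathrm{ex}_U(\phi)=\sum_{\text{steps }f=(u,v)\text{ of }G[U]}\max\{0,\ \phi(v)-\phi(u)-\ell(f)\}.$$
Its *variation* $\mathrm{var}(\phi,J)$ along a path $J$ is the sum of $|\phi(v)-\phi(u)|$ over the steps of $J$. Suppose $\phi$ takes values in $[0,\sigma]$ and its increases along $J$ total at most $\lambda$. Then its decreases total at most $\lambda+\sigma$, so
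$$\mathrm{var}(\phi,J)\le2\lambda+\sigma.\tag{1}$$
For a path $J$ in $G[U]$ we may take $\lambda=\ell(J)+\mathrm{ex}_U(\phi)$.

Fix deterministic polynomial-time algorithms for shortest paths and linear programming, and call their outputs *canonical*. A *description* starts from the set $V$ and builds further sets by the following instructions. It describes the last set built.

1. Take the union, intersection or difference of two earlier sets.
2. Take $\{v\in U:d_U(a,v)\le\theta\}$, $\{v\in U:d_U(v,a)\le\theta\}$ or $\mathrm{Cyc}(U,a,\theta)$, for an earlier set $U$.
3. Take the vertex set of a subpath of the canonical shortest $a$–$b$ path in $G[U]$, for an earlier set $U$.
4. Given earlier sets $Z_j$ with union $Z$ and numbers $\theta_j,\theta_j'$, let $h$ be the canonical minimizer of $\mathrm{ex}_Z(h)$ subject to $\theta_j\le h\le\theta_j'$ on each $Z_j$. Take $\{v\in Z:h(v)\le h(a)\}$ for a vertex $a\in Z$.

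The minimization in instruction 4 is a linear program. A description has *size at most $D$* if it has at most $D$ arguments in total, and each numerical argument is $\sigma y/z$ for a scale $\sigma$ and integers $0\le y\le D$ and $1\le z\le D$. There are $(D|I|)^{O(D)}$ such descriptions. Each can be evaluated in time polynomial in $D$ and $|I|$, without knowledge of $\mathcal P$.

A function $h:Z\to\mathbb R$ has description size at most $D$ if all the subsets $\{h\le\theta\}$ and $\{h\ge\theta\}$ of $Z$ do. For the function in instruction 4, each such set takes $O(|\{Z_j\}|)$ further arguments once the sets $Z_j$ are built.

### 3.3 Approximating an unknown function

**Lemma 5.** *Let $U$ have description size $D$, let $\sigma$ be a scale or four times a scale, and let $q\ge2$ be an integer. Let $\phi:U\to[0,\sigma]$ satisfy $\mathrm{ex}_U(\phi)\le q\sigma$. Consider at most $q$ paths in $G[U]$, each of length at most $\sigma$.*

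*There are a set $Z\subseteq U$ containing these paths and a function $h:Z\to[0,\sigma]$ of description size $D+q^{O(1)}$ such that*
$$|h-\phi|\le\sigma/q\ \text{ on }Z,\qquad \mathrm{ex}_Z(h)\le\mathrm{ex}_U(\phi).$$

*Proof.* Put $\eta=\sigma/(8q)$. By (1), length plus variation is $O(q\sigma)$ on each path. So we can greedily partition the vertices of each path into $O(q^2)$ subpaths, each of length at most $\eta$ and variation at most $\eta$. A subpath may be a single vertex.

Fix such a subpath $J$, from $a$ to $b$. We construct a set $Z_J\supseteq V(J)$ on which $\phi$ is nearly constant. Start with $U'=U$, and repeat the following while some $v\in U'$ has
$$d_{U'}(a,v)\le\eta\quad\text{and}\quad\phi(v)>\phi(a)+3\eta.$$
Take the canonical shortest $a$–$v$ path in $G[U']$, let $u$ be its last vertex on $J$, and delete from $U'$ its vertices after $u$.

No vertex of $J$ is deleted. From $u$ to $v$, the function rises by more than $2\eta$ over a length of at most $\eta$. These steps therefore contribute more than $\eta$ to $\mathrm{ex}_U(\phi)$. Their heads are deleted, so no step is counted in two rounds. Hence there are at most $8q^2$ rounds.

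Next proceed symmetrically while some $v\in U'$ has $d_{U'}(v,b)\le\eta$ and $\phi(v)<\phi(a)-3\eta$. This time delete the vertices of the canonical $v$–$b$ path that precede its first vertex on $J$. Again there are at most $8q^2$ rounds, and deletions do not decrease distances. The set
$$Z_J=\{v\in U':d_{U'}(a,v)\le\eta,\ d_{U'}(v,b)\le\eta\}$$
contains $J$, and $|\phi-\phi(a)|\le3\eta$ on it. It is built from $U$ by $O(q^2)$ instructions.

Let $c_J$ be $\phi(a)$ rounded down to a multiple of $\eta$, and let $Z=\bigcup_JZ_J$. Apply instruction 4 with the constraints
$$\max\{0,c_J-4\eta\}\le h\le\min\{\sigma,c_J+4\eta\}\quad\text{on }Z_J.$$
The restriction of $\phi$ to $Z$ is feasible. Therefore $\mathrm{ex}_Z(h)\le\mathrm{ex}_U(\phi)$ and $|h-\phi|\le8\eta$. ∎

### 3.4 Confining the agents

A perceived distance can have large excess on the whole graph, because every edge used by $\mathcal P$ may contribute. The next lemma finds a region in which only short stretches of $\mathcal P$ contribute.

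**Lemma 6.** *Let $\sigma$ be a scale, and let $J$ be a subpath of some $P_i$ from $a$ to $b$ with $\rho(a,b)\le\sigma$. There is a set $U\supseteq V(J)$ of description size $\kappa^{O(1)}$ such that $\mathrm{span}_j(U)\le K_0\sigma$ for all $j\in[k]$. Here $K_0=12k^2$ in case (A) and $K_0=18k2^k$ in case (B).*

*Proof.* Let $R$ be a shortest $b$–$a$ path for $\ell^*$. In $R$, replace every step whose reverse is used by $\mathcal P$ with the corresponding toll arc. That arc exists because $\ell^*(R)$ is finite. Then $J$ followed by $R$ is a tour $\Gamma$ of length at most $2\sigma$.

**Case (A).** Take $U=\mathrm{Cyc}(V,a,2\sigma)$, which contains $\Gamma$. Fix an agent $j$ that meets $U$. By Lemma 4, both ends of $P_j\langle U\rangle$ lie in a robust subgraph $H$ of $G^+$ of total length at most $12\sigma$. Orient $H$ strongly.

For every agent that meets $H$, replace its window on $V(H)$ by a directed path in $H$ with the same ends. Read toll arcs as steps of the underlying edges. The result is a profile.

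Removing the old windows saves at least $\mathrm{span}_j(U)$. No retained move has both ends in $V(H)$, so the new segments cross only each other. They do so only on edges that have a toll arc in $H$. Thus each link of $H$ adds at most $k^2$ times its length in $G^+$ to the cost. Optimality gives $\mathrm{span}_j(U)\le12k^2\sigma$.

**Case (B).** Here $G^+=G$, and $\Gamma$ crosses no path of $\mathcal P$. We may no longer lengthen one path to shorten another, so we confine the agents one at a time.

Put $\Lambda=18k\sigma$. After $r$ rounds we will have a set $U\supseteq V(\Gamma)$ and a set $T$ of $r$ agents with
$$\sum_{j\in T}\mathrm{span}_j(U)\le(2^r-1)\Lambda.\tag{2}$$
Start with $U=V$ and $T=\emptyset$, and suppose now that $r<k$.

Obtain $G_T$ from $G$ by turning each edge used by an agent of $T$ into an arc in the direction of use. Let $d^T$ be its distance function. The functions
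$$\phi_1=\min\{4\sigma,d^T(a,\cdot)\},\qquad\phi_2=4\sigma-\min\{4\sigma,d^T(\cdot,a)\}$$
increase by at most $\ell(f)$ along every step $f$ of $G_T$. So their excess on $U$ comes only from reverses of steps in the windows $P_j\langle U\rangle$ with $j\in T$. It is at most their variation along those windows, which is at most $2^{r+1}\Lambda+4k\sigma$ by (1) and (2).

Apply Lemma 5 to each function, with range $[0,4\sigma]$, paths $J$ and $R$, and a suitable $q=2^{O(k)}$ with $q\ge8$. We get approximations $h_1,h_2$ with error at most $\sigma/2$. Put
$$S=\{h_1\le5\sigma/2\}\cap\{h_2\ge3\sigma/2\}\subseteq U.$$
Since $\Gamma$ is a closed walk in $G_T$ of length at most $2\sigma$, the set $S$ contains $\Gamma$. Every $v\in S$ has $d^T(a,v)\le3\sigma$ and $d^T(v,a)\le3\sigma$. Let $U'=\mathrm{Cyc}(S,a,2\sigma)$, which also contains $\Gamma$.

**Claim.** *Some agent $j\notin T$ has $\mathrm{span}_j(U')\le2^r\Lambda$.*

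*Proof of the claim.* Suppose not. By Lemma 4, there is a robust subgraph $H_1$ of $G[S]$, of length at most $12k\sigma$, that contains both ends of $P_j\langle U'\rangle$ for every $j\notin T$.

For each $j\in T$ that meets $H_1$, add the window $P_j\langle V(H_1)\rangle$. Also add a shortest path $R_j$ in $G_T$ from the last vertex of this window to its first. Each $R_j$ has length at most $6\sigma$. By (2), the resulting graph $H$ has length at most
$$12k\sigma+6k\sigma+(2^r-1)\Lambda=2^r\Lambda.$$

We check that $H$ is robust as a subgraph of $G_T$. Each added window forms, with its path $R_j$, a closed walk of $G_T$ that meets $H_1$. A step of $H_1$ that is unavailable in $G_T$ is the reverse of a step in such a window, so it can be replaced by part of that closed walk. Thus $H$ is strongly connected. No edge of $H_1$ is a bridge. Any other edge that is undirected in $G_T$ lies on some $R_j$ and not on $P_j$. Its ends are joined through the rest of $R_j$ and the window, so it is not a bridge.

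Orient $H$ strongly as a subgraph of $G_T$. Keep the paths of the agents in $T$. For each $j\notin T$, replace $P_j\langle V(H)\rangle$ by a directed path in $H$. The new segments cross neither each other nor the paths of $T$. No retained move of an agent outside $T$ has both ends in $V(H)$. Hence the new profile is crossing-free. Every agent outside $T$ has a strictly shorter path, which contradicts Pareto optimality. ◇

Add this agent to $T$ and replace $U$ by $U'$. Spans do not increase when a set shrinks, so (2) is maintained. Each round adds $2^{O(k)}$ to the description size. After $k$ rounds, $U$ is as required. ∎

We combine the last two lemmas into the form needed below. It is important that $K$ does not depend on the precision $q$.

**Corollary 7.** *There is an integer $K=\kappa^{O(1)}$ with the following property. Let $\sigma$ be a scale, and let $Y\subseteq V(\mathcal P)$ be nonempty with diameter at most $\sigma$. For a nonempty $S\subseteq V$, let $\phi$ be $\min\{\sigma,d^*(S,\cdot)\}$ or $\min\{\sigma,d^*(\cdot,S)\}$.*

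*For every positive integer $q$ there is a function $h$ of description size $(\kappa q)^{O(1)}$ whose domain contains all windows of $Y$, such that $|h-\phi|\le\sigma/q$ on its whole domain and*
$$\sum_{i=1}^k\mathrm{var}(h,P_i\langle Y\rangle)\le K\sigma.\tag{3}$$

*Proof.* For the second kind of function, we approximate $\sigma-\phi$ and subtract the result from $\sigma$. So we may assume that $\phi$ increases by at most $\ell^*(f)$ along every step $f$.

Apply Lemma 6 to each nonempty window $P_i\langle Y\rangle$ to obtain $U_i$, and let $U=\bigcup_iU_i$. A step has positive excess only if its reverse is used by $\mathcal P$. A move of $P_j$ with tail in $U$ lies in one of the windows $P_j\langle U_i\rangle$ or immediately follows one. There are at most $k^2$ such windows, so (1) gives
$$\mathrm{ex}_U(\phi)\le K_1\sigma,\qquad\text{where }K_1=k^2(2K_0+2).$$
Apply Lemma 5 to the windows of $Y$ with precision $\max\{q,K_1\}$. By (1), we may take $K=k(2K_1+3)$. ∎

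The left side of (3) equals the integral over $\theta$ of the number of moves in the windows that are cut by $\{h\le\theta\}$. We will use it in this form.

### 3.5 The decomposition

**Theorem 8.** *There are a number $D=\kappa^{O(1)}$ and a finite rooted tree whose nodes carry sets $X\subseteq V(\mathcal P)$ such that:*

1. *The root carries $V(\mathcal P)$, and the leaves are exactly the nodes with $|X|\le1$.*
2. *The set of every other node is the disjoint union of the sets of its four children. It equals $U\cap V(\mathcal P)$ for some $U$ of description size at most $D$.*
3. *Every set $X$ cuts at most $D$ moves of $\mathcal P$.*

*Proof.* Put $c=128K$, $M=3c$ and $\mu_0=128kM$. Choose a power of two $N=\kappa^{O(1)}$ such that, with $\tau=\log_2(256N)$,
$$N\ge\mu_0+3c\tau+2c.$$

Each node carries a set $X$, a scale $\sigma$ and a family $\mathcal C$ of vertex sets. We maintain that $X$ has diameter at most $\sigma/2$ and that $X=V(\mathcal P)\cap\bigcap_{C\in\mathcal C}C$. At the root, $\sigma=2^{|I|+1}$ and $\mathcal C$ is empty.

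At a node, put $\delta=\sigma/64$ and $\eta=\sigma/(256N)$. Its *hull* is
$$Y=\{v\in V(\mathcal P):d^*(X,v)\le\delta,\ d^*(v,X)\le\delta\}.$$
The hull contains $X$ and has diameter at most $\sigma$. A *mark* is a move of $\mathcal P$ that has both ends in $Y$ and is cut by some member of $\mathcal C$. Let $\mu$ be the number of marks. The node is *light* if $\mu<\mu_0$, and *heavy* otherwise.

**Splitting a node.** Suppose that $|X|\ge2$ and $\mu\le N$. Note that $\sigma\ge2$. We first choose a pivot $p$.

At a light node, let $p$ be any vertex of $X$. At a heavy node, some agent has at least $128M$ marks. They lie in a window of perceived length at most $\sigma$. Among $64$ disjoint groups of $2M$ consecutive marks, one group therefore lies on a subpath of perceived length at most $\delta$. Let $p$ be the head of the $M$-th mark of this group.

By Corollary 7, approximate
$$\phi^+=\min\{\sigma,d^*(p,\cdot)\}\quad\text{and}\quad\phi^-=\min\{\sigma,d^*(\cdot,p)\}$$
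within $\eta$ by functions $h^+$ and $h^-$. For each sign, choose $\theta^\pm\in[4\delta,6\delta]$ such that

- **(i)** the set $C^\pm=\{h^\pm\le\theta^\pm\}$ cuts at most $64K$ moves in the windows of $Y$;
- **(ii)** $|\phi^\pm(z)-\theta^\pm|>2\eta$ for the tail $z$ of every mark.

Such a choice exists. By (3), the thresholds violating (i) have measure less than $\delta$. Those violating (ii) have measure at most $4\eta N=\delta$.

The four children arise by adding to $\mathcal C$ either $C^+$ or its complement, and either $C^-$ or its complement. These sets have description size $\kappa^{O(1)}$, independently of the depth of the node.

The *inner* child carries $X\cap C^+\cap C^-$ and gets scale $\sigma/2$. This is valid, because its vertices are within $\rho$-distance $6\delta+\eta<\sigma/8$ of $p$. The three *outer* children keep scale $\sigma$. In all cases, the hull of a child is contained in the hull of its parent.

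**Claim 1.** *Every child has at most $\mu+c$ marks. An outer child of a heavy node has at most $\mu-2c$ marks. An outer child of a light node carries a proper subset of $X$.*

*Proof of the claim.* The first statement follows from (i). The last holds because $p\in C^+\cap C^-$.

For the second, consider a child that avoids $C^+$. Its vertices $v$ lie in the domain of $h^+$, so $d^*(p,v)>4\delta-\eta\ge3\delta$. Every vertex $y$ of its hull therefore has $d^*(p,y)>2\delta$. So the last $M$ marks of the chosen group are not marks of this child. Symmetrically, a child that avoids $C^-$ loses the first $M$ marks. The count is at most $\mu+c-M=\mu-2c$. ◇

**Claim 2.** *Every node has at most $N$ marks.*

*Proof of the claim.* We use induction on the depth. The root has no marks. Let $\nu$ be another node, with scale $\sigma_\nu$ and $\mu_\nu$ marks. Say that a mark of $\nu$ is *created* at the first ancestor whose split cuts it. Each ancestor creates at most $c$ marks of $\nu$. Call a proper ancestor *old* if its scale is at least $2^\tau\sigma_\nu$, and *recent* otherwise.

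At most one old ancestor creates marks of $\nu$. Suppose instead that marks $m_1$ and $m_2$ are created at different old ancestors, and that $m_2$ is created later, at $\nu'$. Then $m_1$ is a mark of $\nu'$. Let $\phi$, $\theta$ and $\eta$ belong to the cut at $\nu'$ that creates $m_2$. The ends of $m_2$ can be named $u,v$ so that
$$\phi(u)\le\theta+\eta\quad\text{and}\quad\phi(v)>\theta-\eta.$$
These ends and the tail $z$ of $m_1$ lie in the hull of $\nu$, whose diameter is at most $\sigma_\nu\le\eta$. Since $\phi$ is $1$-Lipschitz for $\rho$, we get $|\phi(z)-\theta|\le2\eta$. This contradicts (ii).

Old ancestors thus account for at most $c$ marks, and we are done if no ancestor is recent. Otherwise, the descent from the first recent ancestor to $\nu$ moves to an inner child at most $\tau$ times.

If some recent ancestor is light, apply Claim 1 starting from the last such ancestor. This gives $\mu_\nu\le\mu_0+c+c\tau\le N$.

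If all recent ancestors are heavy, let the descent move to an outer child $g$ times. Claim 1 and the induction hypothesis give $0\le\mu_\nu\le N+c\tau-2cg$, so $cg\le(N+c\tau)/2$. Counting marks by where they were created, we obtain
$$\mu_\nu\le c+c\tau+cg\le c+\tfrac32c\tau+\tfrac12N\le N.\qquad\diamond$$

So every node with $|X|\ge2$ can be split. By Claim 1, the triple $(\sigma,|X|,\mu)$ decreases lexicographically from parent to child. The tree is therefore finite.

**Describing a node.** Let $|X|\ge2$. The family $\mathcal C$ may be large, but few of its members are needed.

By Corollary 7, approximate $\min\{\sigma,d^*(X,\cdot)\}$ and $\min\{\sigma,d^*(\cdot,X)\}$ within $\delta/4$. By (3), each approximation has a threshold in $[\delta/4,3\delta/4]$ whose sublevel set cuts at most $c$ moves in the windows of $Y$. The intersection $Z$ of the two sublevel sets satisfies
$$X\subseteq Z\cap V(\mathcal P)\subseteq Y.$$
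Hence $Z$ cuts at most $2c$ moves inside the windows and at most $2k$ outside them.

Delete these moves and all marks from the $k$ paths. At most $N+2c+3k$ segments remain. Each lies inside $Z$ or is disjoint from $Z$. A segment inside $Z$ lies in $Y$ and has no mark, so every $C\in\mathcal C$ either contains it or misses it. It follows that $X$ cuts only deleted moves.

For each segment inside $Z$ but outside $X$, choose one member of $\mathcal C$ that misses it. Let $U$ be the intersection of $Z$ with the chosen sets. Then $U\cap V(\mathcal P)=X$, and $U$ has description size $\kappa^{O(1)}$. Finally, the set at a leaf cuts at most $2k$ moves. ∎

## 4 Minimum-Cost Solution via Parameterization

### 4.1 Parameterized by the number of agents

**Theorem 9.** *CC-MAR with Travel Times can be solved deterministically in time $|I|^{k^{O(1)}}$.*

*Proof.* The *balance* $\partial Q\in\mathbb Z^{[k]\times V}$ of a set of moves records, for each agent and vertex, the number of outgoing moves minus the number of incoming moves. Call $Q$ *complete* if the balance of each agent $i$ is $\mathbf 1_{s_i}-\mathbf 1_{t_i}$. A complete set contains a profile.

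Number the possible moves, and let $\mathrm{id}(Q)$ be the sum of $2^j$ over the numbers $j$ of the moves in $Q$. Order the sets of finite cost lexicographically by $(\mathrm{cost},\mathrm{id})$. Let $\mathcal P$ be the least complete set. Since lengths are positive, it is a profile of kind (A). Let $D$ be the bound from Theorem 8.

A *key* is a pair $(U,\beta)$, where $U$ has description size at most $D$ and $\beta\in\mathbb Z^{[k]\times V}$ has $\|\beta\|_1\le D+2k$. A set of moves *fits* the key if it has finite cost, lies in $G[U]$, and has balance $\beta$. For each key, the algorithm stores the least fitting set found so far.

The table starts empty, and the algorithm runs for $n$ rounds. In each round, it forms every union of at most four stored sets and at most $4D$ further moves. It offers each union to all keys that the union fits. At the end, it returns the least complete stored set. There are $|I|^{k^{O(1)}}$ keys and unions, which gives the running time.

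For $U\subseteq V$, let $\mathcal P[U]$ be the set of moves of $\mathcal P$ with both ends in $U$.

**Claim.** *$\mathcal P[U]$ is the least set in $G[U]$ with balance $\partial\mathcal P[U]$.*

*Proof of the claim.* Suppose $Q$ were a lesser one. The sets $Q$ and $\mathcal P\setminus\mathcal P[U]$ use disjoint sets of links, so both cost and id add over their union. That union is complete and precedes $\mathcal P$, a contradiction. ◇

Consider a non-leaf node of the tree in Theorem 8, with $X=U\cap V(\mathcal P)$. Then $\mathcal P[X]=\mathcal P[U]$, and its balance has norm at most $D+2k$. By the claim, once this set is formed it stays in the table.

We show by induction on $|X|$ that it is formed within $|X|$ rounds. Pass to the deepest descendant that carries the same set $X$. Its children carry proper subsets $X_1,\dots,X_4$. The set $\mathcal P[X]$ consists of the sets $\mathcal P[X_j]$ and at most $4D$ further moves. Each $\mathcal P[X_j]$ is empty or is stored by round $|X|-1$. This completes the induction, and at the root we obtain $\mathcal P$. If the root is itself a leaf, then $\mathcal P$ has no moves and is formed in the first round. ∎

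Taking $w\equiv\infty$ solves min-sum orientation. An ideal orientation exists exactly when the optimum equals $\sum_id_V(s_i,t_i)$ in the original instance.

**Corollary 10.** *For every fixed $k$, min-sum orientation and ideal orientation are solvable in polynomial time on mixed graphs with nonnegative lengths, and in particular on undirected graphs.*

Now suppose each agent pays for its own path length and its own crossings. A change of one path changes that agent's payment and $\mathrm{cost}(\mathcal P)$ by the same amount, as in the potential argument of [12]. Moreover, the sum of all payments is the cost with $w$ doubled.

**Corollary 11.** *For fixed $k$, finite weights and a feasible instance, one can compute in polynomial time a pure Nash equilibrium of this game, and also a profile minimizing the sum of the payments.*

### 4.2 Priorities, deadlines and the longest path

**Theorem 12.** *For crossing-free profiles in a mixed graph with nonnegative integer lengths, each of the following can be found deterministically, or shown not to exist:*

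1. *a profile minimizing $\sum_i\alpha_i\ell(P_i)$ for given positive priorities, in time $|I|^{2^{O(k)}}$;*
2. *a profile meeting given deadlines $L_i\le L$, in time $|I|^{2^{O(k)}}(L+1)^{O(k)}$;*
3. *a profile minimizing $\max_i\ell(P_i)$ within a factor $1+\varepsilon$, for $0<\varepsilon\le1$, in time $|I|^{2^{O(k)}}\varepsilon^{-O(k)}$.*

*Proof.* Put $w\equiv\infty$. For part 1, the least complete set for the cost with priorities is a Pareto optimal profile. So it is of kind (B), and the proof of Theorem 9 applies with $D=2^{O(k)}$.

For part 2, suppose a solution exists. Let $\mathcal P$ be the least complete set of finite cost that meets the deadlines. It is a profile of kind (B), because a Pareto improvement would also meet the deadlines and would cost less.

Extend each key by a vector $\lambda\in\prod_i\{0,\dots,L_i\}$, and require a fitting set to have $\ell_i(Q)=\lambda_i$ for all $i$. Exchanging $\mathcal P[U]$ for a set with the same key preserves the deadlines. The claim therefore holds among sets with the same length vector, and the induction is unchanged. Conversely, every complete stored set contains a solution.

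For part 3, work with the original lengths. Try every value $y$ for the length of the longest link in an optimal solution, and delete all longer links. If $y=0$, use part 2 with zero deadlines. Otherwise replace each length by $\lfloor n\ell/(\varepsilon y)\rfloor$. Every path now has length at most $n^2/\varepsilon$, so part 2 finds the least feasible common deadline within the stated time. For the correct $y$, rounding loses at most $\varepsilon y\le\varepsilon\cdot\mathrm{OPT}$ on each path. Return the best profile found. ∎

Min-max orientation is NP-hard for two pairs [14]. So part 2 cannot be made polynomial in $\log L$ unless P = NP.

## 5 Hardness Results

The first reduction uses a grid of selectable rows and columns, as is standard in hardness proofs for disjoint shortest paths [3].

**Proposition 13.** *Ideal orientation, and hence CC-MAR with Travel Times, is W[1]-hard parameterized by $k$ on undirected graphs with polynomially bounded nonnegative lengths.*

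*Proof.* We reduce from finding a clique of size $r$ in a simple graph $F$. Take an $m\times m$ grid with unit lengths, where $m=r|V(F)|$. Index both its rows and its columns by $[r]\times V(F)$.

Row agent $i$ has a source joined to the left ends of the rows $(i,a)$ and a sink joined to their right ends. Column agent $j$ is attached in the same way to the columns $(j,b)$, and travels from bottom to top. All these attaching edges have length $m$.

Call the intersection of row $(i,a)$ and column $(j,b)$ *bad* if $i=j$ and $a\ne b$, or if $i\ne j$ and $ab\notin E(F)$. Replace each bad intersection by an edge $uv$ of length zero. The vertex $u$ receives the left and upper edges, and $v$ receives the right and lower edges.

The shortest paths of an agent are exactly its own rows or columns. A row and a column cross exactly when their intersection is bad. So the $2r$ agents have crossing-free shortest paths if and only if $F$ has a clique of size $r$. ∎

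**Proposition 14.** *If each agent has its own length function, it is NP-hard to decide whether a mixed graph has a profile of cost zero, even for two agents and lengths in $\{0,1\}$.*

*Proof.* We reduce from the problem of finding two arc-disjoint paths in a digraph [11]. Make two copies $v_1,v_2$ of each vertex $v$, and place the terminals of agent $i$ in copy $i$.

For each arc $(u,v)$, create a new edge $yz$ of weight $1$ and the arcs $(u_1,y)$, $(z,v_1)$, $(u_2,z)$ and $(y,v_2)$. Each agent has length $1$ on the arcs incident with the other agent's copy, and length $0$ elsewhere.

Paths of length zero correspond to paths in the digraph. Two such paths cross exactly when they use a common original arc. ∎

## 6 Conclusion

Charging for travel removes the cycle contraction on which the known algorithms for CC-MAR and Steiner Orientation rely. We have shown that, with a common length function, the problem remains polynomial for every fixed number of agents. This settles min-sum and ideal orientation for a fixed number of pairs.

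We have not optimized the exponents, and they are large. It is open whether time $|I|^{O(k)}$ is possible, as it is for Steiner Orientation. The exponential dependence on $k$ in the exponent of Theorem 12 comes only from case (B) of Lemma 6, so a polynomial bound there would remove it. Finally, confinement uses joint deviations of several agents and so does not apply to arbitrary equilibria. The complexity of finding a best or worst Nash equilibrium for fixed $k$ remains open.

## References

1. S. Amiri. Directed $k$ disjoint shortest paths is polynomial for every fixed $k$. arXiv:2611.36595, 2026.
2. E. M. Arkin and R. Hassin. A note on orientations of mixed graphs. *Discrete Applied Mathematics* 116, 2002.
3. M. Bentert, A. Nichterlein, M. Renken and P. Zschoche. Using a geometric lens to find $k$-disjoint shortest paths. *SIAM Journal on Discrete Mathematics* 37, 2023.
4. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.
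5. A. Björklund and T. Husfeldt. Shortest two disjoint paths in polynomial time. *SIAM Journal on Computing* 48, 2019.
6. F. Boesch and R. Tindell. Robbins's theorem for mixed multigraphs. *American Mathematical Monthly* 87, 1980.
7. Y. Cao, H. Qi and H. Wang. Directed $k$-disjoint shortest paths in polynomial time. arXiv:2611.34013, 2026.
8. Z. Chen, D. Harabor, J. Li and P. J. Stuckey. Traffic flow optimisation for lifelong multi-agent path finding. *AAAI*, 2024.
9. M. Cygan, G. Kortsarz and Z. Nutov. Steiner forest orientation problems. *SIAM Journal on Discrete Mathematics* 27, 2013.
10. T. Fenner, O. Lachish and A. Popa. Min-sum 2-paths problems. *Theory of Computing Systems* 58, 2016.
11. S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.
12. T. Hanaka, N. Melissinos and H. Ono. Game-theoretic and algorithmic analyses of multi-agent routing under crossing costs. arXiv:2602.03455, 2026.
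13. R. Hassin and N. Megiddo. On orientations and shortest paths. *Linear Algebra and its Applications* 114/115, 1989.
14. T. Ito, Y. Miyamoto, H. Ono, H. Tamaki and R. Uehara. Route-enabling graph orientation problems. *Algorithmica* 65, 2013.
15. W. Lochet, M. S. Ramanujan and S. Saurabh. Directed disjoint shortest paths via guillotine cuts. arXiv:2611.36548, 2026.
16. Y. Wang. The single-face ideal orientation problem in planar graphs. arXiv:1908.10942, 2019.
17. Y. Zhang, V. Bhatt, M. C. Fontaine, S. Nikolaidis and J. Li. Optimization of edge directions and weights for mixed guidance graphs in lifelong multi-agent path finding. arXiv:2602.23468, 2026.
18. J. Zhao and M. Xiao. Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867, 2026.
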